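# The Price of Feasibility for Output Perturbation in Differentially Private Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Output perturbation solves a constrained learning problem and adds noise to the solution. For Lipschitz, smooth and strongly convex pairwise losses, [Xue *et al.*, 2021] obtained in this way a population error of $O(\frac1n+\rho^2)$, where $\rho=\min\{1,\frac{d}{n\epsilon},\frac{\sqrt{d\ln(1/\delta)}}{n\epsilon}\}$, $n$ is the sample size and $d$ is the dimension. The noisy point, however, may violate the constraint. We determine the cost of feasibility for mechanisms that read the data only through the constrained minimizer, with arbitrary noise and post-processing. We keep the loss constants fixed and assume $\epsilon\le1$, $\delta\le n^{-2}$ and $n\epsilon\ge300$.

On the positive semidefinite constraint set of metric learning, the best worst-case optimality gap of such a mechanism is $\Theta(\rho^{4/3})$, uniformly over matrix sizes $p\ge2$. On the worst convex set in dimension $d\ge3$ it is $\Theta(\rho)$, and on the Euclidean ball it is $\Theta(\rho^2+\frac{\ln^2(n\epsilon)}{n^2\epsilon^2})$. These lower bounds also hold for the population error. For any fixed convex set, a geometric modulus determines the gap up to a logarithmic factor in $n\epsilon$. Access to one gradient in addition to the minimizer restores the rate $O(\rho^2)$ on every set.

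## 1 Introduction

In pairwise learning, each term of the objective involves two records. The standard examples are metric learning and AUC maximization, and both come with constraints. In metric learning the constraint is part of the task: a matrix with a negative eigenvalue produces negative squared distances.

Pairwise learning under differential privacy (DP) [Dwork *et al.*, 2006] was analyzed by [Huai *et al.*, 2020]. Later, [Xue *et al.*, 2021] reached the rates known for pointwise losses. For strongly convex losses, their method runs projected gradient descent and adds centered noise to the last iterate. The first-order effect of the noise vanishes in expectation, so the error is quadratic in the noise level $\rho$.

This cancellation requires the output to be allowed outside the constraint set. At a constrained minimizer the gradient need not vanish, and every feasible displacement has a nonnegative first-order cost. For the noisy point projected back onto the set, the standard argument gives only $O(\rho)$. But projection is just one possible repair: one could also threshold, round to a face, or use noise that never leaves the set. This leads to the following question.

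*If a private mechanism sees only the constrained minimizer and must return a feasible point, how small can its error be?*

The answer depends on the shape of the boundary, as Table 1 shows.

| Constraint set | Noise, then projection | Best feasible mechanism that sees only the minimizer (this paper) |
|---|---|---|
| Metric learning set, $p\ge2$ | $O(\rho)$ | $\Theta(\rho^{4/3})$ |
| Worst convex set, $d\ge3$ | $O(\rho)$ | $\Theta(\rho)$ |
| Euclidean ball | $O(\rho)$ | $\Theta(\rho^2+N^{-2}\ln^2N)$ |
| Fixed polytope | $O(N^{-1})$ | $\Theta(N^{-2}\ln^2N)$ |
| Fixed $\ell_q$ ball, $1<q<2$, $d\ge2$ | $O(N^{-1})$ | $\tilde\Theta(N^{-q})$ |

Table 1: Worst-case optimality gap under Assumption 1, with $N=n\epsilon$. The first three rows are uniform in the dimension. The unprojected output has rate $O(\rho^2)$.

Our contributions are the following.

- On the constraint set of metric learning we prove a lower bound of $\Omega(\rho^{4/3})$ and give a post-processing step that attains it. For fixed matrix size, the exponent $4/3$ already occurs for the regularized logistic loss used in the experiments of [Xue *et al.*, 2021].
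- We construct sets on which nothing improves on projection, and we find the rate on the ball. For a general fixed set we characterize the rate by a modulus. Every exponent in $[1,2]$ occurs.
- We show that the missing information is the normal vector at the minimizer. Adding the noise before the last projection gives a feasible output with error $O(\rho^2)$. Our lower bounds therefore limit output perturbation, not private learning in general.

## 2 Preliminaries

We write $D\sim D'$ when $D'$ is obtained from $D$ by replacing one record.

**Definition 1** ([Dwork *et al.*, 2006]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)+\delta$ whenever $D\sim D'$ and $S$ is measurable.

Throughout, $0<\epsilon\le1$, $0\le\delta\le n^{-2}$ and $N=n\epsilon\ge300$. With $\ln(1/0)=\infty$, put
$$\rho=\min\Big\{1,\ \frac{\sqrt{d\min\{d,\ln(1/\delta)\}}}{N}\Big\}.$$
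Norms are Euclidean, or Frobenius for matrices. The constraint set $\mathcal C$ is a compact convex subset of the unit ball of $\mathbb R^d$. Its projection is $\Pi_{\mathcal C}$, and its normal cone at $x$ is
$$\mathcal N(x)=\{\nu:\langle\nu,x-y\rangle\ge0\text{ for all }y\in\mathcal C\}.$$

For $D=(z_1,\dots,z_n)$ and a distribution $\mathcal P$, the empirical and population risks are
$$F(w;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(w;z_i,z_j),\qquad F_{\mathcal P}(w)=\mathbb E_{(z,z')\sim\mathcal P^2}\,\ell(w;z,z').$$
Their excesses over their minima on $\mathcal C$ are the **optimality gap** $\mathrm{Err}_D(w)$ and the **population error** $\mathrm{Err}_{\mathcal P}(w)$.

**Assumption 1:** On $\mathcal C$, each $\ell(\cdot;z,z')$ is $\alpha$-strongly convex, and its gradient is $L$-Lipschitz with norm at most $G$.

By weakening the constants, we may take $G\ge3$ and $L\ge1\ge\alpha$. Unless stated otherwise, implicit constants depend only on $G,L,\alpha$. Let $\hat w(D)$ be the minimizer of $F(\cdot;D)$ on $\mathcal C$.

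**Definition 2.** A *minimizer-based mechanism* is a Markov kernel $(K_x)_{x\in\mathcal C}$ of distributions on $\mathcal C$. On input $D$ it returns a sample from $K_{\hat w(D)}$. The kernel may depend on $\ell,\mathcal C,n,\epsilon,\delta$.

Let $\mathcal E(\ell,\mathcal C)$ be the infimum, over all $(\epsilon,\delta)$-DP mechanisms of this form, of the expected optimality gap on the worst dataset. Let $\mathcal E(\mathcal C)$ be the supremum of $\mathcal E(\ell,\mathcal C)$ over losses satisfying Assumption 1.

We use the two examples of [Xue *et al.*, 2021].

**Example 1: Metric Learning.** The constraint set is
$$\mathcal M_p=\{W\in\mathbb R^{p\times p}:W=W^T\succeq0,\ \|W\|\le1\},$$
so $d=p(p+1)/2$. A record $z=(a,c)$ has a feature vector with $\|a\|\le1$ and a label $c=\pm1$. With $\phi(s)=\ln(1+e^{-s})$, the regularized loss is
$$\ell_{\rm met}(W;z,z')=\phi\big(cc'(1-(a-a')^TW(a-a'))\big)+\tfrac\alpha2\|W\|^2.$$
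It satisfies Assumption 1 with $G=L=4+\alpha$.

**Example 2: AUC Maximization.** The parameter is a linear score, constrained to the Euclidean unit ball $\mathcal B_d$.

The following standard estimates underlie all our upper bounds.

**Lemma 1.** *Under Assumption 1:*

*(a) If $D\sim D'$, then $\|\hat w(D)-\hat w(D')\|\le\frac{4G}{\alpha n}$.*

*(b) Let $x=\hat w(D)$ and $\nu=-\nabla F(x;D)$. Then $\nu\in\mathcal N(x)$, $\|\nu\|\le G$, and for all $y\in\mathcal C$,*
$$\mathrm{Err}_D(y)\le\langle\nu,x-y\rangle+\tfrac L2\|y-x\|^2.$$

*(c) If $D\sim\mathcal P^n$, any algorithm with output $y\in\mathcal C$ has $\mathbb E\,\mathrm{Err}_{\mathcal P}(y)=O(\frac1n+\mathbb E\,\mathrm{Err}_D(y))$.*

By (c), our upper bounds hold for the population error after adding $O(1/n)$. Our lower bounds on $\mathcal E(\mathcal C)$ use accuracy only on datasets of identical records. They therefore hold for the population error too, with $\mathcal P$ a point mass.

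## 3 Metric Learning Case

Suppose that the minimizer is a rank-one matrix with a small eigenvalue $u$. Privacy leaves an uncertainty of about $\rho/u$ in its direction. The gradient may be large on its null space, so keeping the eigenvalue can cost $u(\rho/u)^2$. Discarding it costs $u^2$. These costs balance at $u=\rho^{2/3}$, which is far above the noise level.

Algorithm 1 shifts the spectrum at this scale. It also inflates the matrix, so that minimizers on the unit sphere tend to be returned to the sphere.

**Algorithm 1** Shifted Projection

**Input:** The minimizer $X=\hat w(D)\in\mathcal M_p$ and parameters $\epsilon,\delta$.

1. If $\rho=1$, return $0$. Otherwise let $u=\rho^{2/3}$.
2. Draw a symmetric noise matrix $\zeta$ calibrated to sensitivity $\frac{4G}{\alpha n}$ (Definition 3).
3. Return $Y=\Pi_{\mathcal M_p}\big((1+2u)(X+\zeta)-\frac u{\sqrt p}I\big)$.

**Theorem 1.** Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP and has expected optimality gap $O(\rho^{4/3})$ on every dataset. Moreover, for all $p\ge2$, with constants independent of $p$,
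$$\mathcal E(\mathcal M_p)=\Theta(\rho^{4/3}).$$

**Remark 1.** Take $\epsilon=1$, $\delta=0$ and $d\asymp\sqrt n$. The bound of [Xue *et al.*, 2021] on the population error is then $O(n^{-1})$, whereas every feasible minimizer-based mechanism has worst-case population error $\Omega(n^{-2/3})$.

Our hard loss is a quadratic with $L=\alpha=1$. With step size $\frac2{L+\alpha}=1$, their first iterate is already the minimizer, so the lower bound covers every feasible post-processing of their output. For any step size $\eta\in(0,1]$ and initial point $0$, the iterates on the datasets in our proof are $(1-(1-\eta)^t)\hat w(D)$. In that case even access to the whole trajectory does not help.

The exponent is not an artifact of the quadratic loss.

**Theorem 2.** Fix $p\ge2$ and $\alpha\in(0,1]$. For all sufficiently large $N$, with constants depending on $p$ and $\alpha$,
$$\mathcal E(\ell_{\rm met},\mathcal M_p)=\Theta(N^{-4/3}).$$

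## 4 General Constraint Case

Algorithm 1 benefits from rounding to a smaller face. On other sets this is too expensive. Consider
$$\mathcal T=\{(a,h,c)\in\mathbb R^3:\ |a|\le h,\ \ c^2\le h,\ \ h\le\tfrac12\}.$$
Its flat faces $a=h$ and $a=-h$ meet only at the origin. They are within $2t$ of each other at distance about $\sqrt t$ from the origin. Choosing the wrong face costs order $t$, and so does moving to the common point.

**Theorem 3.** Under Assumption 1:

(a) $\mathcal E(\mathcal C)=O(\rho)$ for every $\mathcal C$.

(b) Let $d\ge3$ and $m=\lfloor d/3\rfloor$. The set $\mathcal C=m^{-1/2}\mathcal T^m$, padded with zero coordinates, has $\mathcal E(\mathcal C)=\Theta(\rho)$.

(c) $\mathcal E(\mathcal B_d)=\Theta(\rho^2+N^{-2}\ln^2N)$ for every $d\ge1$.

For an arbitrary set, we measure how well one output can serve all minimizers within distance $t$ of a point:
$$\omega(t)=\sup_{x\in\mathcal C}\ \min_{y\in\mathcal C}\ \sup_{\substack{x'\in\mathcal C,\ \|x'-x\|\le t\\ \nu\in\mathcal N(x'),\ \|\nu\|\le1}}\Big\{\tfrac12\|y-x'\|^2+\langle\nu,x'-y\rangle\Big\}.\tag{1}$$

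**Theorem 4.** Under Assumption 1, if $\mathcal C$ has diameter at least $\frac{\ln N}N$, then
$$\Omega\Big(\omega\big(\tfrac1{2N}\big)\Big)\le\mathcal E(\mathcal C)\le O\Big(\omega\big(\tfrac{4Gd\ln(dN^2)}{\alpha N}\big)\Big).$$

**Corollary 1.** Fix a set $\mathcal C$ with more than one point and let $N\to\infty$. Here constants may depend on $\mathcal C$, and $\tilde\Theta$ hides powers of $\ln N$.

(a) $\mathcal E(\mathcal C)=\Omega(N^{-2}\ln^2N)$, and this is tight for polytopes.

(b) The unit $\ell_q$ ball with $1<q<2$ and $d\ge2$ has $\mathcal E(\mathcal C)=\tilde\Theta(N^{-q})$.

(c) If $\mathcal C$ is semialgebraic, then $\mathcal E(\mathcal C)=\tilde\Theta(N^{-q})$ for a rational $q\in[1,2]$. If in addition $\mathcal C$ coincides near one of its points with a non-polyhedral cone with that apex, then $q\le4/3$.

All of these losses disappear when the mechanism may also read the gradient at the minimizer.

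**Algorithm 2** Perturbation Before Projection

**Input:** A dataset $D$ and parameters $\epsilon,\delta$.

1. Compute $x=\hat w(D)$ and $v=x-\frac1L\nabla F(x;D)$.
2. Draw noise $\zeta$ calibrated to sensitivity $\frac{12G}{\alpha n}$.
3. Return $y=\Pi_{\mathcal C}(v+\zeta)$.

**Theorem 5.** Under Assumption 1, for every $\mathcal C$, Algorithm 2 is $(\epsilon,\delta)$-DP and has expected optimality gap $O(\rho^2)$.

**Remark 2.** Theorem 5 is elementary, and feasible outputs at comparable rates are known from other methods [Bassily *et al.*, 2014; Feldman *et al.*, 2020]. We include it to locate the obstruction. The vectors $v$ and $x=\Pi_{\mathcal C}(v)$ have sensitivity bounds of the same order, but projection discards the normal vector $v-x$.

## A More Definitions

**Definition 3** (Calibrated noise). Noise calibrated to sensitivity $\Delta$ has independent centered coordinates in an orthonormal basis. They are either Laplace with scale $\Delta\sqrt d/\epsilon$ or, if $\delta>0$ and this has smaller variance, Gaussian with standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.

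Adding this noise to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP [Dwork and Roth, 2014]. If $\Delta=O(1/n)$ and $\rho<1$, then $\mathbb E\|\zeta\|^2=O(\rho^2)$. Every feasible point has gap at most $2G$, so we may assume $\rho<1$ when proving upper bounds stated in terms of $\rho$.

We also use group privacy. Chaining $k$ privacy inequalities gives the parameters
$$(k\epsilon,\delta_k),\qquad\text{where }\delta_k=\delta e^{k\epsilon}/\epsilon\le e^{k\epsilon}N^{-2}.$$

## B Related Work

Output perturbation for convex learning was developed in [Chaudhuri *et al.*, 2011; Zhang *et al.*, 2017; Lowy and Razaviyayn, 2021]. Together with [Xue *et al.*, 2021], these are the closest works. Their bounds are linear in the noise for Lipschitz losses, and quadratic for smooth losses when the first-order term vanishes. We know of no earlier lower bound for all feasible randomizations of a constrained minimizer. The effect of the constraint set on unrestricted private algorithms is studied in [Talwar *et al.*, 2014]. Projection of noisy statistics and private release of positive semidefinite matrices are studied in [Nikolov *et al.*, 2013; d'Orsi and Novikov, 2025]. There the error is a norm, so no unknown normal vector enters.

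Several of our tools come from other work. Spectral soft thresholding is standard [Cai *et al.*, 2010]. Identifying active constraints with a tolerance larger than the error appears in [Facchinei *et al.*, 1998], and the value of keeping unprojected gradient information for that purpose is discussed in [Duchi and Ruan, 2021]. Lemma 3 combines packing [Hardt and Talwar, 2010] with a private Assouad argument [Acharya *et al.*, 2021]. It uses group privacy to gain the factor $\ln(1/\delta)$, as in [Steinke and Ullman, 2016]. The modulus (1) is in the tradition of [Donoho and Liu, 1991; Asi and Duchi, 2020].

## C Omitted Proofs

### C.1 Proof of Lemma 1

Suppose that $x$ and $x'$ minimize convex functions $f$ and $g$ on $\mathcal C$, and that $f$ is $\alpha$-strongly convex. The optimality conditions give
$$\alpha\|x-x'\|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le\langle\nabla g(x')-\nabla f(x'),x-x'\rangle.\tag{2}$$
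Replacing a record affects a fraction $2/n$ of the pairs, so it changes the gradient by at most $4G/n$. This proves (a). Part (b) is the optimality condition together with smoothness.

For (c), let $w^*$ minimize $F_{\mathcal P}$ and put $g=\nabla F(w^*;D)-\nabla F_{\mathcal P}(w^*)$. The average over all pairs is the average, over all maximum matchings, of a mean of $\lfloor n/2\rfloor$ independent terms. Hence $\mathbb E\|g\|^2\le G^2/\lfloor n/2\rfloor$. Since $F_{\mathcal P}-F(\cdot;D)$ is $2L$-smooth,
$$\mathrm{Err}_{\mathcal P}(y)\le\mathrm{Err}_D(y)+\|g\|\|y-w^*\|+L\|y-w^*\|^2.$$
Strong convexity and (2) give $\|y-w^*\|\le\sqrt{2\mathrm{Err}_D(y)/\alpha}+\|g\|/\alpha$. Substituting and taking expectations proves (c). □

### C.2 Tools for the Lower Bounds

Except in Theorem 2, the lower bounds use records with $\|z\|\le2$ and the loss
$$\ell(w;z,z')=\tfrac12\big\|w-\tfrac{z+z'}2\big\|^2.$$
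It satisfies Assumption 1, and $\hat w(D)=\Pi_{\mathcal C}(\bar z)$, where $\bar z$ is the mean record. Fix a private minimizer-based mechanism $K$ for this loss. Let $\gamma$ be the supremum of its expected gap over datasets of identical records.

**Lemma 2.** *Let $x,x'\in\mathcal C$.*

*(a) If $\|x-x'\|\le k/n$ for an integer $k$, then $K_x(S)\le e^{k\epsilon}K_{x'}(S)+\delta_k$ for all $S$.*

*(b) If $\nu\in\mathcal N(x)$ and $\|\nu\|\le1$, then*
$$\mathbb E_{y\sim K_x}\big[\tfrac12\|y-x\|^2+\langle\nu,x-y\rangle\big]\le\gamma,$$
*and both terms in the expectation are nonnegative.*

*Proof.* For $k=1$, take $n$ copies of $x$ and replace one by $x+n(x'-x)$. The two datasets are neighbors with minimizers $x$ and $x'$. For general $k$, subdivide the segment from $x$ to $x'$.

For (b), take $n$ copies of $x+\nu$. The minimizer is $x$, and the expression in brackets is the gap at $y$. □

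**Lemma 3.** *Let $m\ge d/6$. Suppose that points $x_\xi\in\mathcal C$, indexed by $\xi\in\{\pm1\}^m$, satisfy*
$$\|x_\xi-x_{\xi'}\|\le\frac{\rho}{400\sqrt m}\|\xi-\xi'\|.$$
*If $\xi$ is uniform and $y\sim K_{x_\xi}$, then any guess of $\xi$ from $y$ has at least $m/48$ wrong signs in expectation.*

*Proof.* Let $b=\min\{m,\lfloor\ln(1/\delta)\rfloor\}\ge1$, so that $\rho\le6\sqrt{mb}/N$. Put
$$k=\lfloor\max\{1,b/16\}/\epsilon\rfloor\ge b/(32\epsilon).$$
Changing at most $b$ signs moves $x_\xi$ by at most $12b/(400N)\le k/n$. Also $\delta_k\le e\sqrt\delta/\epsilon\le e/N<0.01$.

Fix a block of $b$ coordinates, and let $S$ be the event that the guess has at most $b/4$ errors on it. Compare with the experiment in which the block is overwritten by ones before $y$ is drawn. There $y$ is independent of the true block. By symmetry and Hoeffding's inequality, $S$ then has probability at most $\min\{\frac12,e^{-b/8}\}$.

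Apply Lemma 2(a) for each $\xi$ and average. If $b\ge16$, we get $\Pr(S)\le e^{b/16-b/8}+0.01<\frac12$. If $b<16$, we get $\Pr(S^c)\ge(\frac12-0.01)/e>\frac16$. In both cases the block contributes at least $b/24$ expected errors. There are at least $m/(2b)$ disjoint blocks. □

**Lemma 4.** *If $\mathcal C$ has diameter at least $\frac{\ln N}N$, then $\gamma\ge\frac{\ln^2N}{256N^2}$.*

*Proof.* Let $k=\lfloor\frac{\ln N}{2\epsilon}\rfloor$ and $\tau=k/n\in[\frac{\ln N}{4N},\frac{\ln N}{2N}]$. Let $x_0,x_1$ realize the diameter. Then $\nu=(x_0-x_1)/\|x_0-x_1\|$ belongs to $\mathcal N(x_0)$, and $x=x_0-\tau\nu$ belongs to $\mathcal C$.

Suppose that $\gamma<\tau^2/16$. By Markov's inequality, the ball $S$ of radius $\tau/2$ around $x$ has $K_x(S)\ge\frac12$. Since $e^{k\epsilon}\le\sqrt N$ and $\delta_k\le\frac14$, we get $K_{x_0}(S)\ge\frac1{4\sqrt N}$. On $S$ we have $\langle\nu,x_0-y\rangle\ge\tau/2$. Thus $\gamma\ge\tau/(8\sqrt N)\ge\tau^2/8$, a contradiction. □

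### C.3 Proof of Theorem 1

**Upper bound.** Privacy follows from Lemma 1(a) and post-processing. Write
$$s^2=\mathbb E\|\zeta\|^2=O(\rho^2),\qquad\tau=u/\sqrt p,\qquad Z=(1+2u)(X+\zeta)-\tau I.$$
Then $Y=Z_+/\max\{1,\|Z_+\|\}$, where $Z_+$ is the positive part of $Z$. Since projection is nonexpansive, $\|Y-X\|\le3u+3\|\zeta\|$.

The normal vector in Lemma 1(b) has the form $\nu=\mu X-\Lambda$. Here $\Lambda\succeq0$, $\Lambda X=0$ and $\mu\ge0$, with $\mu=0$ unless $\|X\|=1$. The two parts are orthogonal, so $\mu\le G$ and $\|\Lambda\|\le G$. We have
$$\langle\nu,X-Y\rangle=\langle\Lambda,Y\rangle+\mu\langle X,X-Y\rangle.$$

For the first term, the scalar inequality $(t-\tau)_+\le t^2/(4\tau)$ gives $Y\preceq Z_+\preceq\frac9{4\tau}(X+\zeta)^2$. Since $\Lambda X=0$, we have $\langle\Lambda,(X+\zeta)^2\rangle=\langle\Lambda,\zeta^2\rangle$. The covariance of $\zeta$ is isotropic, so $\mathbb E\zeta^2=(s^2/p)I$. Using $\operatorname{tr}\Lambda\le G\sqrt p$, we obtain
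$$\mathbb E\langle\Lambda,Y\rangle\le\frac{9Gs^2}{4u}.$$

For the second term we may assume $\|X\|=1$. Then $\|Z_+\|\ge\langle X,Z\rangle\ge1+u-3\|\zeta\|$, and therefore
$$\begin{aligned}\langle X,X-Y\rangle&=\tfrac12\|X-Y\|^2+\tfrac12(1-\|Y\|^2)\\&\le\tfrac12\|X-Y\|^2+(3\|\zeta\|-u)_+\le\tfrac12\|X-Y\|^2+\frac{9\|\zeta\|^2}{4u}.\end{aligned}$$
By Lemma 1(b), the expected gap is $O(u^2+s^2/u)=O(\rho^{4/3})$.

**Lower bound.** Let $r=\lfloor p/2\rfloor$ and $m=r^2\ge d/6$, and view $\xi$ as an $r\times r$ sign matrix. A uniform sign matrix has expected operator norm $O(\sqrt r)$ [Vershynin, 2018, Section 4.4]. Hence there is an absolute constant $C_0\ge1$ with $\Pr(\|\xi\|_{\rm op}>C_0\sqrt r)\le\frac1{96}$. Put
$$u=\rho^{2/3},\qquad\lambda=\frac u{2\sqrt r},\qquad\theta=\frac{\sqrt u}{600C_0\sqrt r},\qquad a=C_0\theta\sqrt r\le1.$$
Let $A=A_\xi$ be the Frobenius projection of $\theta\xi$ onto $\{\|A\|_{\rm op}\le a\}$. Define
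$$U=\begin{pmatrix}I\\A\end{pmatrix},\qquad V=\begin{pmatrix}-A^T\\I\end{pmatrix},\qquad X_\xi=\lambda UU^T,\qquad\Lambda_\xi=\frac{VV^T}{2\sqrt r},$$
and pad $X_\xi$ and $\Lambda_\xi$ with zeros if $p$ is odd.

We have $V^TU=0$ and $\|U\|_{\rm op},\|V\|_{\rm op}\le\sqrt2$. Thus $X_\xi\in\mathcal M_p$, $\|\Lambda_\xi\|\le1$ and $-\Lambda_\xi\in\mathcal N(X_\xi)$. Moreover,
$$\|X_\xi-X_{\xi'}\|\le3\lambda\theta\|\xi-\xi'\|\le\frac\rho{400r}\|\xi-\xi'\|,$$
so Lemma 3 applies.

Draw $\xi$ uniformly and $Y\sim K_{X_\xi}$. Define
$$\bar A=\mathbb E[A\mid Y],\qquad\Sigma=\mathbb E[(A-\bar A)^T(A-\bar A)\mid Y].$$
Then $0\preceq\Sigma\preceq\mathbb E[A^TA\mid Y]\preceq a^2I$. Guess $\xi$ by the entrywise signs of $\bar A$. With probability at least $1-\frac1{96}$ we have $A=\theta\xi$, and then each wrong sign contributes at least $\theta^2$ to $\|A-\bar A\|^2$. Hence
$$\mathbb E\operatorname{tr}\Sigma\ge\theta^2\Big(\frac m{48}-\frac m{96}\Big)=\frac{\theta^2r^2}{96}.\tag{3}$$

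We now use feasibility. Since $Y\succeq0$, its leading $2r\times2r$ block has a square root $B$. Let $B_1,B_2$ be the upper and lower halves of $B$, and let $Y_{11}=B_1B_1^T$. Then $2\sqrt r\langle\Lambda_\xi,Y\rangle=\|B_2-AB_1\|^2$. Conditionally on $Y$, the second moment is at least the variance, so
$$2\sqrt r\,\mathbb E[\langle\Lambda_\xi,Y\rangle\mid Y]\ge\langle\Sigma,Y_{11}\rangle\ge\lambda\operatorname{tr}\Sigma-a^2\sqrt r\,\|Y_{11}-\lambda I\|.$$

The leading $r\times r$ block of $X_\xi$ is $\lambda I$. Lemma 2(b) thus gives $\mathbb E\|Y_{11}-\lambda I\|\le\sqrt{2\gamma}$ and $\mathbb E\langle\Lambda_\xi,Y\rangle\le\gamma$. Taking expectations, using (3) and dividing by $\sqrt r$, we get
$$2\gamma\ge\frac u{(600C_0)^2}\Big(\frac u{192}-C_0^2\sqrt{2\gamma}\Big).$$
Either $C_0^2\sqrt{2\gamma}\ge u/384$, or the last factor is at least $u/384$. In both cases $\gamma=\Omega(u^2)=\Omega(\rho^{4/3})$. □

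### C.4 Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, all features lie in the span of $e_1,e_2$, and asymptotic notation refers to $N\to\infty$.

Put $M(W)=\alpha W-\nabla F(W;D)$. This is the average of $\psi\,\Delta\Delta^T$ over ordered pairs, where $\Delta$ is the difference of the features and
$$\psi=-\frac1{1+e^{1-\Delta^TW\Delta}}\ \text{ for equal labels},\qquad\psi=\frac1{1+e^{\Delta^TW\Delta-1}}\ \text{ for different labels}.$$
At $W=0$ these equal $-\psi_0$ and $\psi_1$, with $\psi_0=\frac1{1+e}$ and $\psi_1=\frac e{1+e}$. The minimizer satisfies $W=\Pi_{\mathcal M_p}(M(W)/\alpha)$.

*Step 1: two minimizers that privacy must confuse.* Let $k=\lfloor1/\epsilon\rfloor$, $t=k/n\asymp N^{-1}$, $j=\lceil nt^{2/3}\rceil$ and $u=j/n\asymp t^{2/3}$. Put $b_\pm=(e_1\pm e_2)/\sqrt2$. The dataset $D_\pm$ has $j$ records $(e_1,-1)$, $j$ records $(e_2,1)$ and $k$ records $(b_\pm,-1)$. All other records are $(0,1)$. The two datasets differ in $k$ records. Let $W_\pm$ be their minimizers.

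A fraction $O(u)$ of the pairs has $\Delta\ne0$, so $\|W_\pm\|=O(u)$. A fraction $O(u^2)$ has two nonzero features. Since $\psi$ is Lipschitz in $W$,
$$M(W_\pm)=2\psi_1u\,e_1e_1^T-2\psi_0u\,e_2e_2^T+2\psi_1t\,b_\pm b_\pm^T+O(u^2).$$
Here $u^2=o(t)$ and $t=o(u)$. So this matrix, which is supported on the leading $2\times2$ block, has diagonal entries $\Theta(u)$ and $-\Theta(u)$ and off-diagonal entry $\pm\Theta(t)$. It has exactly one positive eigenvalue.

Consequently $W_\pm=\lambda_\pm v_\pm v_\pm^T$ with $\lambda_\pm=\Theta(u)$, where the unit vectors $v_\pm$ make angles $\pm\Theta(t/u)$ with $e_1$. Let $\vartheta=\Theta(t/u)$ be the angle between them.

*Step 2: the same minimizers with large gradients.* Let $\lambda>0$ be sufficiently small. Let $v$ be a unit vector in the plane, and $v^\perp$ its rotation by a right angle. We construct a dataset whose minimizer is $\lambda vv^T$ and whose gradient there is $g\,v^\perp(v^\perp)^T$ with $g\ge\frac15$.

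By rotation, assume $v=e_1$. Take $\lfloor0.45n\rfloor$ copies each of $(e_2,1)$ and $(-e_2,1)$, and let all other records be $(se_1,-1)$ with $s\in[0,1]$. At $W=\lambda e_1e_1^T$, symmetry gives $M_{12}=0$. Moreover,
$$M_{22}\le-4\psi_0\cdot0.405+0.18+o(1)\le-\tfrac15,\qquad M_{11}=\frac{(0.18+o(1))\,s^2}{1+e^{\lambda s^2-1}}.$$
By continuity, some $s$ gives $M_{11}=\alpha\lambda$. Then $\nabla F(W;D)=-M_{22}\,e_2e_2^T$, so $W$ is the minimizer, as required.

*Step 3: conclusion.* Let a private minimizer-based mechanism have worst-case expected gap $\gamma$. Write $h_\pm(Y)=(v_\pm^\perp)^TYv_\pm^\perp\in[0,1]$, and let $\mathbb E_\pm$ denote expectation under $K_{W_\pm}$. Step 2 and strong convexity give
$$\mathbb E_\pm h_\pm\le5\gamma,\qquad\mathbb E_+\|Y-W_+\|^2\le2\gamma/\alpha.$$
Step 1 and group privacy give $\mathbb E_+h_-\le5e\gamma+eN^{-2}$.

Since $\sin\vartheta\,v_+=v_-^\perp-\cos\vartheta\,v_+^\perp$ and $Y\succeq0$, we have $\sin^2\vartheta\;v_+^TYv_+\le2h_-+2h_+$. Hence
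$$\sin^2\vartheta\,\big(\lambda_+-\sqrt{2\gamma/\alpha}\big)\le O(\gamma+N^{-2}).$$
So either $\gamma=\Omega(u^2)$ or $\gamma+N^{-2}=\Omega(t^2/u)$. Each alternative gives $\gamma=\Omega(N^{-4/3})$. □

### C.5 Proof of Theorem 3

(a) Return $\Pi_{\mathcal C}(\hat w(D)+\zeta)$ with calibrated noise. Its gap is at most $G\|\zeta\|$.

(b) The set $\mathcal T$ lies in the unit ball, and so does $\mathcal C$. Let $\theta=\rho/400$ and
$$x_\xi=m^{-1/2}(\theta\xi_j,\theta,\sqrt\theta)_{j\le m},\qquad\nu_\xi=(2m)^{-1/2}(\xi_j,-1,0)_{j\le m}.$$
The points $x_\xi$ satisfy the hypothesis of Lemma 3. For $y=m^{-1/2}(a_j,h_j,c_j)_{j\le m}\in\mathcal C$,
$$\langle\nu_\xi,x_\xi-y\rangle=\frac1{\sqrt2\,m}\sum_j(h_j-\xi_ja_j).$$
Every summand is nonnegative, so $\nu_\xi$ is a unit normal at $x_\xi$.

Guess $\xi_j$ by the sign of $a_j$. If the guess is wrong, then $h_j-\xi_ja_j\ge h_j\ge c_j^2$. Block $j$ then contributes at least
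$$\frac{c_j^2+(c_j-\sqrt\theta)^2}{2m}\ge\frac\theta{4m}$$
to the expression in Lemma 2(b). Lemma 3 gives $\gamma\ge\theta/192$.

(c) For the lower bound, apply Lemma 3 to $x_\xi=\theta\xi/\sqrt d$ with $\theta=\rho/400$, guessing by the signs of $y$. Each wrong sign costs at least $\theta^2/(2d)$, so $\gamma=\Omega(\rho^2)$. Lemma 4 supplies the other term.

For the upper bound, let $x=\hat w(D)$. Compute $\tilde x=x+\zeta$ with privacy parameters $(\epsilon/2,\delta)$. Also compute $\|x\|+\chi$, where $\chi$ is Laplace with scale $\beta=\frac{8G}{\alpha N}$. If $\|x\|+\chi\ge1-2\beta\ln N$, return a point of the unit sphere nearest to $\tilde x$. Otherwise return $\Pi_{\mathcal B_d}(\tilde x)$. This is $(\epsilon,\delta)$-DP by composition, and in both branches
$$\|y-x\|\le2\|\zeta\|+2\beta\ln N+|\chi|.$$

If the normal $\nu$ in Lemma 1(b) is nonzero, then $\|x\|=1$ and $\nu=\mu x$ with $0<\mu\le G$. In the first branch $\langle\nu,x-y\rangle=\frac\mu2\|x-y\|^2$. The second branch then has probability at most $N^{-2}$ and gap at most $2G$. Lemma 1(b) completes the proof. □

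### C.6 Proof of Theorem 4

For the lower bound, let $k=\lfloor1/\epsilon\rfloor$, so that $k/n\ge\frac1{2N}$. Fix $x\in\mathcal C$ and let $\bar y\in\mathcal C$ be the mean of $K_x$. For $x',\nu$ admissible in (1) with $t=\frac1{2N}$, denote the expression in braces by $f(y)$. It is convex and takes values in $[0,4]$. By Jensen's inequality and Lemma 2,
$$f(\bar y)\le\mathbb E_{K_x}f\le e\,\mathbb E_{K_{x'}}f+4\delta_k\le e\gamma+4eN^{-2}.$$
The right side is $O(\gamma)$ by Lemma 4. Hence $\omega(\frac1{2N})=O(\gamma)$.

For the upper bound, let $t=\frac{4Gd\ln(dN^2)}{\alpha N}$ and use the Laplace noise of Definition 3. By a union bound, $\|\zeta\|\le t$ with probability at least $1-N^{-2}$. Set $x=\Pi_{\mathcal C}(\hat w(D)+\zeta)$ and return the unique $y$ attaining the minimum in (1) for this $x$.

When $\|\zeta\|\le t$, the point $x'=\hat w(D)$ is admissible in (1). By Lemma 1(b), the expected gap is at most $\max\{G,L\}\,\omega(t)+2GN^{-2}$. Considering two points of $\mathcal C$ with $\nu=0$ shows that
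$$\omega(t)\ge\tfrac18\min\{t,\operatorname{diam}\mathcal C\}^2,\tag{4}$$
which absorbs the last term. □

### C.7 Proof of Corollary 1

By Lemma 4 and Theorem 4, it suffices to estimate $\omega(t)$ for small $t$.

(a) Describe the polytope by finitely many linear inequalities. Given $x$, let $J$ index those that are tight at some point of $\mathcal C$ within distance $t$ of $x$. Each has slack $O(t)$ at $x$.

If a family of the inequalities cannot be simultaneously tight on $\mathcal C$, its total slack is bounded away from zero by compactness. There are finitely many families, so for small $t$ the face on which all of $J$ is tight is nonempty.

The distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints [Hoffman, 1952]. So this face contains a point $y$ with $\|y-x\|=O(t)$. All the linear terms in (1) vanish at $y$, and $\omega(t)=O(t^2)$.

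(b) At a boundary point $x'$, the normal cone is generated by the vector $\nu$ with $\nu_i=\operatorname{sign}(x'_i)|x'_i|^{q-1}$, and $\|\nu\|\ge1$. The gradient of $\|\cdot\|_q^q$ is $(q-1)$-Hölder. Hence any boundary point $y$ satisfies $\langle\nu,x'-y\rangle=O(\|y-x'\|^q)$. In (1), choose a boundary point within distance $t$ of $x$ if there is one, and $y=x$ otherwise. This gives $\omega(t)=O(t^q)$.

Conversely, let $s=t/2$ and $x^\pm=(\pm s,(1-s^q)^{1/q},0,\dots,0)$. Their normals $\nu^\pm$ have norm at most $\sqrt2$. For every $y\in\mathcal C$,
$$\sum_\pm\langle\nu^\pm,x^\pm-y\rangle=2-2y_2(1-s^q)^{1-1/q}\ge2(1-1/q)s^q.$$
So $\omega(t)=\Omega(t^q)$.

(c) The function $\omega$ is semialgebraic by quantifier elimination. A positive semialgebraic function is asymptotic, as $t\downarrow0$, to a multiple of $t^q$ with $q$ rational [Bochnak *et al.*, 1998]. The choice $y=x$ gives $\omega(t)\le t+t^2/2$. Together with (4), this shows $1\le q\le2$.

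For the last claim, translate the apex to $0$ and work in the span of the cone $\mathcal K$, which is semialgebraic and contains $\mathcal C$. By semialgebraic stratification, a dense open part of $\partial\mathcal K$ is a finite union of connected $C^2$ hypersurfaces. If all of them were flat, finitely many supporting hyperplanes would cover $\partial\mathcal K$, and $\mathcal K$ would be polyhedral.

So near some boundary point $u_0=(a_0,f(a_0))$, in suitable orthonormal coordinates, $\mathcal K$ is the epigraph of a convex $C^2$ function $f$ with $\nabla f(a_0)=0$ and $\nabla^2f(a_0)\ne0$. Let $\beta$ bound its Hessian near $a_0$. For $a,a'$ close to $a_0$, one gradient step from $a$ on $f-\langle\nabla f(a'),\cdot\rangle$, which is minimized at $a'$, gives
$$f(a)-f(a')-\langle\nabla f(a'),a-a'\rangle\ge\frac{\|\nabla f(a)-\nabla f(a')\|^2}{2\beta}.\tag{5}$$

For small $\tau$, move along a top eigenvector of $\nabla^2f(a_0)$ to a boundary point $u_1=(a_1,f(a_1))$ with $\|u_1-u_0\|\le\tau$ and $\|\nabla f(a_1)\|=\Omega(\tau)$. Let $\nu_0,\nu_1$ be the unit normals at $u_0,u_1$. By (5), every $y\in\mathcal K$ in a fixed neighborhood of $u_0$ satisfies
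$$\langle\nu_0,u_0-y\rangle+\langle\nu_1,u_1-y\rangle=\Omega(\tau^2).$$

Take $\tau=t^{1/3}$ and $\lambda=t^{2/3}$. For small $t$, the points $\lambda u_0,\lambda u_1$ lie in $\mathcal C$ within distance $t$ of each other. Every $y\in\mathcal C$ either is at distance $\Omega(\lambda)$ from $\lambda u_0$, or has a linear term of size $\Omega(\lambda\tau^2)$ in (1). Hence $\omega(t)=\Omega(t^{4/3})$. □

### C.8 Proof of Theorem 5

By smoothness and Lemma 1(a), replacing one record changes $v$ by at most
$$2\cdot\frac{4G}{\alpha n}+\frac{4G}{Ln}\le\frac{12G}{\alpha n}.$$
This proves privacy.

The normal in Lemma 1(b) is $\nu=L(v-x)$. The projection inequality $\langle v+\zeta-y,x-y\rangle\le0$ yields
$$\mathrm{Err}_D(y)\le L\langle v-x,x-y\rangle+\tfrac L2\|y-x\|^2\le L\langle\zeta,y-x\rangle-\tfrac L2\|y-x\|^2\le\tfrac L2\|\zeta\|^2.$$
Taking expectations gives $O(\rho^2)$. □
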